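# Sharp order bounds for Runge-Kutta schemes with weights of arbitrary sign in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Runge-Kutta discretizations of smooth optimal control problems without control constraints, with the adjoint scheme chosen so that discretization and optimization commute. The weights are nonzero and may have either sign. If the scheme has classical order $p$ and satisfies Butcher's assumptions $C(\eta)$ and $D(\zeta)$, then the state-adjoint pair has order at least $\min\{p,2\zeta+2,2\eta+4\}$. The values $2\zeta+2$ and $2\eta+4$ are attained by $L$-stable schemes of arbitrarily high classical order. For all $\eta,\zeta$ and in every order, we list the additional order conditions that remain and prove that they are independent. Conversely, if the nodes are distinct, the weights change sign $\sigma$ times and $D(\zeta+1)$ fails, then the order is at most $2\zeta+2+\sigma$. This bound is attained for all $\zeta$ and $\sigma$. For a self-adjoint linear parabolic model problem and stable schemes, we also prove error estimates that are uniform in the spatial operator and need no stage order assumption.

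## 1 Introduction

This paper determines how much Butcher's simplifying assumptions achieve for Runge-Kutta discretizations of optimal control problems, in every order and without a sign restriction on the weights. If discretization and optimization are to commute, the scheme for the state dictates the scheme for the adjoint state. The order $q$ of the resulting pair can be smaller than the classical order $p$ of the state scheme. One would like to read off $q$ from a few identities for the coefficients.

Our model problem is
$$
\min\ \frac12\|y(T)-y_D\|^2+\frac\nu2\int_0^T\|u\|^2\,dt,\qquad y_t+Ly=u,\quad y(0)=y_I. \tag{1.1}
$$
Here $\nu>0$, and $L$ is a nonnegative self-adjoint operator in a Hilbert space $H$. The results on order conditions concern smooth nonlinear problems without control constraints as well.

Hager [8] derived the additional order conditions up to order four and showed for explicit schemes that they follow from $D(1)$. Bonnans and Laurent-Varin [1] described them in all orders by oriented trees. Murua [13] had shown that these trees index the independent order conditions of symplectic partitioned schemes. Sanz-Serna [14] surveys this connection.

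The closest earlier work is that of Flaig [7]. He shows that the order is preserved for $p\le4$ under $D(1)$, and for $p=5,6$ under $C(2)$, $D(2)$ and quadrature conditions. The conditions are checked one at a time, and the computation for $p=6$ is not printed. He asks for a technique for higher orders, whether the assumptions are necessary, and whether the regularity requirements can be lowered.

Simplifying assumptions have also been used to construct symplectic pairs, see Sun [16], Jay [12] and Sun, Gan, Liu and Shang [17]. That approach starts from $B(n)$, $C(\eta)$, $D(\zeta)$ alone and leads to bounds of Butcher's type, $\min\{n,2\eta+2,2\zeta+2,\eta+\zeta+1\}$. These cover the Gauss, Radau and Lobatto families, but they make no use of any further classical order conditions that a scheme satisfies.

We prove the following for schemes with nonzero weights.

1. Under $C(\eta)$ and $D(\zeta)$ we have $q\ge\min\{p,2\zeta+2,2\eta+4\}$, and neither $2\zeta+2$ nor $2\eta+4$ can be increased (Theorem 3.3, Proposition 4.3). In particular, $C(2)$ can be deleted from the theorems of [7] for orders five and six.
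2. Beyond this bound, an explicit list of conditions is necessary and sufficient. Their defects can be prescribed arbitrarily, even among $L$-stable schemes with $C(\eta)$, $D(\zeta)$ and high classical order (Theorems 3.2 and 3.5). Thus no condition can be removed from the list.
3. The simplifying assumptions are not necessary in any order (Proposition 4.5). For distinct nodes, the number of sign changes of the weights limits how far $D$ can fail, and we find the exact limit (Theorem 3.8, Proposition 4.4).
4. For (1.1) and schemes that are stable on the negative real axis in the sense of Theorem 3.9, we determine the exact convergence order, uniformly in $L$ and for data of stated regularity. It is at least $\min\{p,2\zeta+2\}$.

Section 2 describes the discretization and its order conditions. Section 3 contains the order results, and Section 4 gives the examples that show sharpness. The independence theorem is proved in Appendix A.

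## 2 Time discretizations

### 2.1 Runge-Kutta schemes for the optimality system

A *scheme* is a real tableau $A=(a_{ij})$, $b=(b_i)$ with $s$ stages, $\sum b_i=1$ and all $b_i\ne0$. Its nodes are $c=A\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Discretization and optimization commute if the adjoint equation is discretized with
$$
\hat b_i=b_i,\qquad \hat a_{ij}=b_j-\frac{b_j}{b_i}a_{ji}, \tag{2.1}
$$
see [1, 8]. For (1.1) with step size $\tau=T/N$, this gives
$$
\begin{aligned}
Y_k&=y_k\mathbf 1+\tau A(U_k-LY_k), & y_{k+1}&=y_k+\tau b^T(U_k-LY_k),\\
\Lambda_k&=\lambda_k\mathbf 1+\tau\hat AL\Lambda_k, & \lambda_{k+1}&=\lambda_k+\tau b^TL\Lambda_k,
\end{aligned} \tag{2.2}
$$
with $U_k=\Lambda_k/\nu$, $y_0=y_I$ and $\lambda_N=y_D-y_N$.

The *classical order* $p$ is the exact order of $(A,b)$. The *control order* $q$ is the exact order of the partitioned scheme $(A,b),(\hat A,\hat b)$ for smooth partitioned systems. This is the order described by the conditions in [1, 7, 8].

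The control order is a consistency order. Convergence of minimizers for nonlinear problems requires further hypotheses, which in [8] include $b_i>0$. If a weight is negative, as in the SDIRK example of [7], then (2.2) describes a stationary point of the discrete problem. Theorem 3.9 proves convergence for (1.1) in both situations.

### 2.2 Order conditions

Vectors in $\mathbb R^s$ are multiplied componentwise. We use the nondegenerate, possibly indefinite form $\langle f,g\rangle=\sum_ib_if_ig_i$ and denote adjoints with respect to it by a star. Then (2.1) reads
$$
\hat Af=\langle\mathbf 1,f\rangle\mathbf 1-A^*f. \tag{2.3}
$$

A *term of degree* $n$ is an expression $w$ built from $\mathbf 1$ by products and $n$ applications of $A$ or $A^*$. It is *classical* if $A^*$ does not occur. Replacing $\mathbf 1$ by $1$, $A$ by $\int_0^x$ and $A^*$ by $\int_x^1$ turns $w$ into a polynomial $\tilde w(x)$. We call $w$ *exact* if $\langle\mathbf 1,w\rangle=\int_0^1\tilde w\,dx$. The following lemma restates the conditions of [1, 13].

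**Lemma 2.1.** *We have $p\ge n$ if and only if all classical terms of degree less than $n$ are exact. We have $q\ge n$ if and only if all terms of degree less than $n$ are exact.*

*Proof.* The first statement is Butcher's system of order conditions. Since $\hat b=b$, the order conditions for partitioned schemes [10, Section III.2] take the following form. The pair has order at least $n$ if and only if $\langle\mathbf 1,w\rangle=\int_0^1\tilde w$ for all expressions $w$ with fewer than $n$ applications of $A$ or $\hat A$. Here both matrices are replaced by $\int_0^x$ in $\tilde w$.

Insert (2.3) on the left, and $\int_0^x=\int_0^1-\int_x^1$ at the same places on the right. Up to a sign, one summand is obtained by replacing every $\hat A$ by $A^*$. All other summands are products of values of terms of lower degree, formed in the same way on both sides. Induction on the degree proves the equivalence. ∎

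Different terms can give the same condition, so we pass to trees. A *tree* $G$ is an unrooted tree whose edges are arcs $(v,v')$, with tail $v$ and head $v'$, and whose vertices carry integer labels $k_v\ge0$. Isomorphic trees are identified. The *size* is $|G|=\sum_v(1+k_v)$. We put
$$
\omega(G)=\sum_{(i_v)}\ \prod_vb_{i_v}c_{i_v}^{k_v}\prod_{(v,v')}\frac{a_{i_vi_{v'}}}{b_{i_{v'}}},\qquad
\omega_\infty(G)=\int\prod_vx_v^{k_v}\,dx,\qquad \Delta(G)=\omega(G)-\omega_\infty(G).
$$
Every $i_v$ runs from $1$ to $s$. The integral is over those $x_v\in[0,1]$ that satisfy $x_{v'}<x_v$ on every arc $(v,v')$.

A *source* is a vertex that is the head of no arc. Counting arcs shows that $G$ has several sources if and only if some vertex is the head of at least two arcs.

Choose a root and sum from the leaves towards it. This writes $\omega(G)=\langle\mathbf 1,w\rangle$ and $\omega_\infty(G)=\int_0^1\tilde w$ with a term $w$ of degree $|G|-1$. Arcs pointing away from the root give $A$, and the others give $A^*$. Every term arises in this way from a tree with zero labels. The term is classical exactly when the root is the only source. Hence
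$$
\begin{aligned}
q\ge n&\iff\Delta(G)=0\text{ for all }G\text{ with }|G|\le n,\\
p\ge n&\iff\Delta(G)=0\text{ for all }G\text{ with }|G|\le n\text{ and one source}.
\end{aligned} \tag{2.4}
$$
The additional order conditions are those of the trees with several sources.

## 3 Convergence order of the Runge-Kutta discretizations

**Assumption 3.1** (Simplifying assumptions [5], [11, Section IV.5]).
$$
\begin{aligned}
B(n):&\quad\langle\mathbf 1,c^k\rangle=\tfrac1{k+1}, &&0\le k<n,\\
C(\eta):&\quad Ac^k=\tfrac1{k+1}c^{k+1}, &&0\le k<\eta,\\
D(\zeta):&\quad A^*c^k=\tfrac1{k+1}(\mathbf 1-c^{k+1}), &&0\le k<\zeta.
\end{aligned}
$$

Every scheme satisfies $C(1)$ and $D(0)$, and we always take $\eta\ge1$ and $\zeta\ge0$.

A tree is *reduced* if every leaf that is the head of its arc has label at least $\eta$, and every leaf that is the tail of its arc has label at least $\zeta$. Trees with one vertex are reduced, and their conditions form $B(n)$. We first extend Butcher's removal of leaves [5] to oriented trees.

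**Theorem 3.2.** *Let $C(\eta)$ and $D(\zeta)$ hold. Then $p\ge n$ if and only if $\Delta(G)=0$ for all reduced trees with one source and $|G|\le n$. If $p\ge n$, then $q\ge n$ if and only if*
$$
\Delta(G)=0\quad\text{for all reduced trees with several sources and }|G|\le n. \tag{3.1}
$$

*Proof.* Necessity follows from (2.4). Let $G$ be a tree that is not reduced, and let $v$ be a leaf whose label $k$ is too small. Let $G^-$ be $G$ without $v$. Let $G^+$ be $G^-$ with the label of the neighbour of $v$ raised by $k+1$.

Sum over $i_v$, using $C(\eta)$ if $v$ is a head and $D(\zeta)$ if $v$ is a tail. Integration over $x_v$ obeys the same formulas. In the two cases we obtain, respectively,
$$
\Delta(G)=\frac{\Delta(G^+)}{k+1},\qquad \Delta(G)=\frac{\Delta(G^-)-\Delta(G^+)}{k+1}.
$$
The trees $G^\pm$ have fewer vertices than $G$, and neither the size nor the number of sources has increased. Both statements follow by induction on the number of vertices. ∎

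The list (3.1) is empty up to a certain order, which gives the main bound.

**Theorem 3.3.** *Every scheme with $C(\eta)$ and $D(\zeta)$ satisfies*
$$
\min\{p,\ 2\zeta+2,\ 2\eta+4\}\le q\le p.
$$

*Proof.* The upper bound follows from (2.4). Let $G$ be reduced with several sources. Then $G$ contains two arcs $(v_1,v)$ and $(v_2,v)$. Remove $v$ and consider the component containing $v_j$. It contains a leaf of $G$.

If this leaf is a tail, the component has size at least $\zeta+1$. If the leaf is a head, it differs from $v_j$, and the component has size at least $\eta+2$. Therefore
$$
|G|\ge1+2\min\{\zeta+1,\eta+2\}.
$$
So (3.1) is empty for $n\le\min\{2\zeta+2,2\eta+4\}$. ∎

**Corollary 3.4.** *A scheme of classical order five or six with $D(2)$ has $q=p$. A scheme of classical order $p\ge7$ with $C(\lceil p/2\rceil-2)$ and $D(\lceil p/2\rceil-1)$ has $q=p$.*

*Proof.* Apply Theorem 3.3, with $\eta=1$ in the first case. ∎

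With the values of $\eta,\zeta$ in [11, Table IV.5.13], Theorem 3.3 also recovers the known full order of all Gauss, Radau IA, IIA and Lobatto IIIA, IIIB, IIIC pairs.

Next we show that the simplifying assumptions imply no relation at all among the remaining conditions.

**Theorem 3.5.** *Let $\eta\ge1$, $\zeta\ge0$ and $n\ge1$. For every reduced tree $G$ with at least two vertices and $|G|\le n$, let a real number $d_G$ be given. Then there is a scheme with $B(n)$, $C(\eta)$, $D(\zeta)$ and $\Delta(G)=d_G$ for all these trees.*

*If $d_G=0$ for all trees with one source, then the scheme has $p\ge n$ and can be chosen $L$-stable.*

*Proof.* See Appendix A. ∎

**Corollary 3.6.** *Let $\min\{2\zeta+2,2\eta+4\}\le n'<n$. Then there is an $L$-stable scheme with $C(\eta)$, $D(\zeta)$, $p\ge n$ and $q=n'$.*

*Proof.* Writing labels in parentheses, the trees
$$
(\zeta)\to(k)\leftarrow(\zeta),\qquad(\eta)\leftarrow(0)\to(k)\leftarrow(0)\to(\eta)
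$$
are reduced and have two sources. Their sizes are $2\zeta+3+k$ and $2\eta+5+k$. Choose one of size $n'+1$, give it the defect $1$, and give all other trees in Theorem 3.5 the defect $0$. Then apply Theorem 3.2. ∎

**Remark 3.7.** The table shows the number of conditions (3.1) of each size.

| $(\eta,\zeta)$ | size 3 | size 4 | size 5 | size 6 | size 7 |
|---|---|---|---|---|---|
| $(1,0)$ | 1 | 4 | 18 | 71 | 302 |
| $(1,1)$ | 0 | 0 | 1 | 4 | 21 |
| $(1,2)$ | 0 | 0 | 0 | 0 | 3 |
| $(2,2)$ | 0 | 0 | 0 | 0 | 1 |

The first row is the case without simplifying assumptions [1, 13]. As an example, a scheme with $p\ge7$ and $D(2)$ has $q\ge7$ if and only if
$$
\langle A^*c^2,A^*c^2\rangle=\tfrac1{14},\qquad\langle A^*c^2,A^*Ac\rangle=\tfrac1{28},\qquad\langle A^*Ac,A^*Ac\rangle=\tfrac1{56}.
$$

We turn to necessity. Let $\sigma$ be the least degree of a polynomial $\pi$ with $b_i\pi(c_i)>0$ for all $i$, and let $\sigma=\infty$ if there is none. For distinct nodes, $\sigma$ is the number of sign changes of the weights when they are ordered by their nodes. We adapt the sum of squares argument by which positive weights force stage order, see [9] and [11, Section IV.13].

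**Theorem 3.8.** *If $D(\zeta+1)$ fails, then $q\le2\zeta+2+\sigma$. If $C(\eta+1)$ fails, then $p\le2\eta+2+\sigma$.*

*Proof.* Let $\sigma<\infty$. If $D(\zeta+1)$ fails, there is $k\le\zeta$ with
$$
\varepsilon=A^*c^k-\frac{\mathbf 1-c^{k+1}}{k+1}\ne0.
$$
Then $\langle\mathbf 1,\pi(c)\varepsilon^2\rangle>0$. The vector $\pi(c)\varepsilon^2$ is a linear combination of terms of degree at most $\sigma+2\zeta+2$, and the associated polynomial vanishes. So one of these terms is not exact, and Lemma 2.1 gives the first claim. For the second claim use $Ac^k-c^{k+1}/(k+1)$, which involves only classical terms. ∎

The preceding results concern Taylor expansions, whose constants depend on $L$. For (1.1) we can give estimates that do not. Put
$$
\psi(z)=(I+zA^*)^{-1}\mathbf 1,\qquad\rho(z)=1-z\langle\mathbf 1,\psi(z)\rangle,\qquad Q(z)=\langle\psi(z),\psi(z)\rangle.
$$
Thus $\rho(z)$ is the stability function at $-z$. By (2.3), the adjoint stages in (2.2) satisfy $\Lambda_k=\lambda_{k+1}\mathbf 1-\tau A^*L\Lambda_k$. Hence $\Lambda_k=\psi(\tau L)\lambda_{k+1}$, and eliminating $Y_k$ gives
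$$
\lambda_k=\rho(\tau L)\lambda_{k+1},\qquad y_{k+1}=\rho(\tau L)y_k+\frac\tau\nu Q(\tau L)\lambda_{k+1}. \tag{3.2}
$$
For unbounded $L$ we read (2.2) in this form.

The exact optimality system is $\lambda_t=L\lambda$, $u=\lambda/\nu$, $\lambda(T)=y_D-y(T)$. At the points $t_k=k\tau$, its solution satisfies (3.2) with $\rho$ and $Q$ replaced by
$$
\rho_\infty(z)=e^{-z},\qquad Q_\infty(z)=\int_0^1e^{-2z(1-x)}\,dx.
$$

**Theorem 3.9.** *Let $(I+zA)^{-1}$ exist and be bounded for $z\ge0$. Assume one of the following:*

*(i) all $b_i>0$, and $|\rho|\le1$ on $[0,\infty)$;*

*(ii) $\sup_{z\ge z_0}|\rho(z)|<1$ for every $z_0>0$.*

*Let $r$ be the largest integer with $\rho-\rho_\infty=O(z^{r+1})$ and $Q-Q_\infty=O(z^r)$ as $z\to0$. Then the following statements hold.*

*(a) There are $C,\tau_0>0$, depending only on the scheme, $T$ and $\nu$, such that (2.2) is uniquely solvable for $\tau\le\tau_0$. For $0\le\theta\le r$ and $y_I,y_D$ in the domain of $L^\theta$,*
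$$
\max_k\big(\|y_k-y(t_k)\|+\|\lambda_k-\lambda(t_k)\|\big)\le C\tau^\theta\big(\|L^\theta y_I\|+\|L^\theta y_D\|\big).
$$

*(b) For $H=\mathbb R$, $L=1$, $y_I=0$ and $y_D=1$, the error is not $o(\tau^r)$.*

*(c) If $D(\zeta)$ holds, then $r\ge\min\{p,2\zeta+2\}$.*

*Proof.* (a) As for the uncontrolled equation [18, Chapter 7], the spectral theorem reduces the claim to scalar estimates in which $\tau L$ is a number $z\ge0$. Put $W_k=\tau Q\sum_{j<k}\rho^{N-k+2j}$. Then (3.2) and the boundary conditions give
$$
(1+W_N/\nu)\lambda_N=y_D-\rho^Ny_I,\qquad\lambda_k=\rho^{N-k}\lambda_N,\qquad y_k=\rho^ky_I+W_k\lambda_N/\nu. \tag{3.3}
$$
The exact solution satisfies the same formulas with $\rho_\infty$ and $Q_\infty$. We have $|\rho|\le1$ and $|W_k|\le T\sup|Q|<\infty$.

Choose $z_0>0$ such that $0\le\rho\le e^{-z/2}$ and $Q\ge0$ on $[0,z_0]$. On this interval $W_N\ge0$, and
$$
|\rho^j-e^{-jz}|\le Cj\,e^{-(j-1)z/2}z^{r+1}\le C'z^r
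$$
uniformly in $j$. Consequently $W_k$ also differs from its exact counterpart by $O(z^r)$, uniformly in $k$ and $N$.

Now let $z\ge z_0$. In case (i) we again have $W_N\ge0$. In case (ii) we have $|W_N|\le\tau|Q|/(1-\rho^2)\le\nu/2$ for $\tau\le\tau_0$.

Thus $1+W_N/\nu\ge\frac12$ for all $z\ge0$. By (3.3), the scalar errors are bounded by $C\min\{1,z^r\}(|y_I|+|y_D|)$. Since $\min\{1,z^r\}\le z^\theta$, the estimate follows.

(b) Here $z=\tau$ and $\lambda(T)\ne0$. Suppose that the error is $o(\tau^r)$. Then $\rho^N=\lambda_0/\lambda_N=e^{-T}+o(\tau^r)$. Taking logarithms gives $\rho(\tau)-e^{-\tau}=o(\tau^{r+1})$.

Hence $\tau\sum_{j<N}\rho^{2j}$, which has a positive limit, agrees with its exact counterpart up to $o(\tau^r)$. So does $W_N=\nu y_N/\lambda_N$. Dividing gives $Q(\tau)-Q_\infty(\tau)=o(\tau^r)$. All four functions are analytic at zero, so this contradicts the maximality of $r$.

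(c) We have $\rho-\rho_\infty=O(z^{p+1})$ and
$$
Q(z)=\sum_{i,j\ge0}(-z)^{i+j}\langle A^{*i}\mathbf 1,A^{*j}\mathbf 1\rangle.
$$
Let $i+j<\min\{p,2\zeta+2\}$. By symmetry we may assume $i\le\zeta$. Then $D(\zeta)$ gives $A^{*i}\mathbf 1=(\mathbf 1-c)^i/i!$, and the classical order conditions give
$$
\langle A^{*i}\mathbf 1,A^{*j}\mathbf 1\rangle=\frac1{i!}\langle\mathbf 1,A^j(\mathbf 1-c)^i\rangle=\int_0^1\frac{(1-x)^{i+j}}{i!\,j!}\,dx.
$$
These are the corresponding coefficients in the expansion of $Q_\infty$. ∎

**Remark 3.10** (Full discretization). The constants do not depend on $H$ or $L$. The theorem therefore applies to finite element semidiscretizations, with the inner product of the mass matrix and with constants independent of the mesh.

The SDIRK scheme of [7] has negative weights and is $L$-stable, so it falls under (ii). By [7, Theorem 3.4] it has $\langle A^*\mathbf 1,A^*\mathbf 1\rangle\ne\frac13$. Thus $r=2$, which is the rate observed there.

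## 4 Examples

We now construct schemes that attain the bounds. All properties are verified exactly. We need two tools, which are also used in the appendix.

The first is the parallel combination of tableaux, familiar from Butcher's independence proof for rooted trees [6]. Let $(A_l,b^{(l)})$ be finitely many schemes, and let $\gamma_l\neq0$ be factors with $\sum\gamma_l=1$. Their *parallel sum* has the matrix $\operatorname{diag}(A_l)$ and the weights $(\gamma_lb^{(l)})_l$.

**Lemma 4.1.** *The parallel sum has the defects $\sum\gamma_l\Delta_l(G)$ and the stability function $\sum\gamma_lR_l$, where $\Delta_l$ and $R_l$ belong to the $l$-th scheme. It inherits each of $B(n)$, $C(\eta)$, $D(\zeta)$ that all summands satisfy.*

*Proof.* Since $G$ is connected, all indices in a nonzero summand of $\omega(G)$ lie in one block. Each vertex contributes a factor $\gamma_l$ and each arc a factor $\gamma_l^{-1}$, which leaves $\gamma_l$. The other claims follow from the block structure and $A^*=\operatorname{diag}(A_l^*)$. ∎

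The second tool samples a polynomial kernel at more nodes than necessary, as in the methods of Brugnano, Iavernaro and Trigiante [2].

Let $m\ge1$, and let $\Pi$ be the space of polynomials of degree at most $m$, with the inner product of $L^2(0,1)$. The Radau IIA scheme with $m+1$ stages is $L$-stable, has order $2m+1$, and satisfies $C(m+1)$ and $D(m)$ [11, Section IV.5]. Evaluation at its nodes is an isometry from $\Pi$ onto its stage space. So its matrix defines an operator $K$ on $\Pi$ with
$$
Kx^k=\frac{x^{k+1}}{k+1},\qquad K^*x^k=\frac{1-x^{k+1}}{k+1}\qquad(k<m).
$$

Now let $(c_i,b_i)$ be any quadrature rule with nonzero weights that is exact up to degree $2m$. Define $E:\Pi\to\mathbb R^s$ by $E\pi=\pi(c)$, so that $E^*E=I$, and put
$$
A_0=EKE^*. \tag{4.1}
$$
Then $(A_0,b)$ has the nodes $c$ and satisfies $C(m)$ and $D(m)$. Its entries are $b_j\kappa(c_i,c_j)$, where the integral kernel $\kappa$ of $K$ has degree at most $m$ in each variable.

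**Lemma 4.2.** *Let $Z$ be nilpotent with $E^*Z^jE=0$ for all $j\ge1$. Then $(A_0+Z,b)$ has the same stability function and the same nonzero eigenvalues as the Radau IIA scheme. In particular, it is $L$-stable.*

*Proof.* We have $\det(I-zZ)=1$ and $E^*(I-zZ)^{-1}E=I$. For every operator $X$ on $\Pi$ it follows that
$$
\det(I-zZ-zEXE^*)=\det\big(I-zXE^*(I-zZ)^{-1}E\big)=\det(I-zX).
$$
Take $X=K$ and $X=K-J$, where $J\pi=\int_0^1\pi$ and hence $EJE^*=\mathbf 1b^T$. These give the denominator and the numerator of the stability function. ∎

**Proposition 4.3.**

*(a) For $\zeta\ge0$ and $m\ge2\zeta+2$, there is an $L$-stable scheme with $m+2$ stages, positive weights, $C(m)$, $D(\zeta)$, $p\ge m$ and $q=2\zeta+2$.*

*(b) For $\eta\ge1$ and $m\ge2\eta+4$, there is an $L$-stable scheme with $m+4$ stages, exactly one negative weight, $C(\eta)$, $D(m)$, $p\ge m$ and $q=2\eta+4$.*

*Proof.* Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. In both parts we put $g=P_{m+1}(c)$ and $A=A_0+Z$.

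(a) Take the Gauss rule with $m+2$ nodes. Then $E^*g=0$ and $\langle g,g\rangle=1$. Let $Z=P_\zeta(c)\langle g,\cdot\rangle$. We have $ZE=0$ and $Z^2=0$. So the scheme is $L$-stable and satisfies $C(m)$, which together with $B(m)$ gives $p\ge m$.

The vector $Z^*c^k=\langle P_\zeta(c),c^k\rangle g$ vanishes for $k<\zeta$ but not for $k=\zeta$. Hence $D(\zeta)$ holds and $D(\zeta+1)$ fails. Theorems 3.3 and 3.8 give $q=2\zeta+2$.

(b) Add two stages to the same Gauss rule, with weights $+1$ and $-1$ and a common node $x_0$ at which $P_{m+1}(x_0)=0$. This does not change the value of the rule on any function. Let $\mathbf e_\pm$ be the unit vectors of the new stages, and put
$$
h=\mathbf e_++\mathbf e_-,\qquad f=\mathbf e_+-EE^*\mathbf e_+,\qquad Z=h\langle P_\eta(c),\cdot\rangle+f\langle g,\cdot\rangle.
$$
From the definitions,
$$
E^*f=E^*g=E^*h=0,\qquad\langle h,h\rangle=\langle g,h\rangle=\langle g,f\rangle=0,\qquad\langle f,h\rangle=\langle g,g\rangle=1.
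$$
Therefore $E^*Z=0$ and $Zh=Zf=0$, so $Z^2=0$. The scheme is $L$-stable by Lemma 4.2.

For $\pi\in\Pi$ we have $Z\pi(c)=\big(\int_0^1P_\eta\pi\big)h$. This gives $A\mathbf 1=c$ and $C(\eta)$, while $Z^*E=0$ gives $D(m)$.

Next, $Ah=0$, $h^2=h$ and $\pi(c)h=\pi(x_0)h$. By induction, each classical term $w$ of degree less than $m$ equals $\tilde w(c)$ plus a multiple of $h$. Since $\langle\mathbf 1,h\rangle=0$, all these terms are exact, and $p\ge m$.

Finally,
$$
\delta=Ac^\eta-\frac{c^{\eta+1}}{\eta+1}=\alpha h,\qquad\alpha=\int_0^1P_\eta(x)x^\eta\,dx\ne0.
$$
Since $A^*h=g$, we obtain $\langle\mathbf 1,(A^*\delta)^2\rangle=\alpha^2\ne0$. But $(A^*\delta)^2$ is a combination of terms of degree $2\eta+4$ whose associated polynomial vanishes. Hence $q\le2\eta+4$, and Theorem 3.3 gives equality. ∎

The upper bound on $q$ in Theorem 3.8 is sharp as well.

**Proposition 4.4.** *For all integers $\zeta,\sigma\ge0$, there is a scheme with distinct nodes and $\sigma$ sign changes of the weights that satisfies $D(\zeta)$, violates $D(\zeta+1)$, and has $q=2\zeta+2+\sigma$.*

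*Proof.* Put $n=2\zeta+2+\sigma$ and $\ell=\lfloor n/2\rfloor\ge\zeta+1$.

*Nodes and weights.* Start with $n$ Gauss nodes. Between the last of them and $1$, place consecutive groups $I_0,\dots,I_\sigma$ of $n+1$ further nodes each. On each group, let $\mu_i\ne0$ be the coefficients of the $n$-th divided difference. The system
$$
\sum_{l=0}^\sigma t_l\sum_{i\in I_l}|\mu_i|c_i^j=0,\qquad0\le j<\sigma,
$$
has a solution $t\ne0$. If $t$ had fewer than $\sigma$ sign changes, some polynomial of degree less than $\sigma$ would have the sign of $t_l$ on every group with $t_l\ne0$. This contradicts the system. So the $t_l$ are nonzero and alternate in sign.

Scale $t$ so that it is small and $t_0>0$, and set $b_i=t_l|\mu_i|$ on $I_l$. Adjust the $n$ Gauss weights so that the whole rule is exact up to degree $n-1$. For small $t$ they stay positive, so there are exactly $\sigma$ sign changes.

Let $g_i=\operatorname{sign}\mu_i$ on the groups and $g_i=0$ at the Gauss nodes. For polynomials $F(x,\xi)$, give $x$ the degree $1$ and $\xi$ the degree $\zeta+1$. Then
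$$
\langle\mathbf 1,F(c,g)\rangle=\int_0^1F(x,0)\,dx\qquad\text{if }\deg F<n. \tag{4.2}
$$
To see this, consider a monomial $x^j\xi^\beta$. For $\beta=0$, (4.2) is the exactness of the rule. For odd $\beta$ it follows from the choice of the $\mu_i$. For even $\beta\ge2$ we have $j<\sigma$, and it follows from the choice of $t$.

*The matrix.* On the space $\mathcal V=\{F(c,g):\deg F<\ell\}$ we prescribe
$$
AF(c,g)=\int_0^cF(x,0)\,dx,\qquad A^*F(c,g)=\int_c^1F(x,0)\,dx+F_\zeta\,g, \tag{4.3}
$$
where $F_\zeta$ is the coefficient of $x^\zeta$ in $F(x,0)$. These maps are well defined, because the values at the Gauss nodes determine $F(x,0)$. Each raises the degree by at most one.

The formulas (4.3) prescribe the bilinear form $\langle f,Af'\rangle$ on $\mathbb R^s\times\mathcal V$ and on $\mathcal V\times\mathbb R^s$. The two prescriptions agree on $\mathcal V\times\mathcal V$ by (4.2), since $2\ell-1<n$. They therefore extend to a bilinear form on $\mathbb R^s$, which defines $A$. By (4.3) we have $A\mathbf 1=c$, and $D(\zeta)$ holds while $D(\zeta+1)$ fails.

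*The order.* Let $G$ have zero labels and at most $n$ vertices. Root it at a centroid, that is, at a vertex whose removal leaves components with at most $\ell$ vertices each. In the associated term $w$, the operators $A$ and $A^*$ are applied only to terms of degree less than $\ell$.

By induction and (4.3), $w=F(c,g)$ with $\deg F<n$ and $F(x,0)=\tilde w(x)$. So (4.2) gives $\Delta(G)=0$, and $q\ge n$. Theorem 3.8 gives equality. ∎

The last example answers the question on necessity in [7] with a familiar scheme.

**Proposition 4.5.** *Let $m_1<\dots<m_n$ be positive integers and $\gamma_l=\prod_{k\ne l}m_l/(m_l-m_k)$. Form the parallel sum, with factors $\gamma_l$, of the schemes that consist of $m_l$ implicit Euler substeps. This extrapolation scheme is diagonally implicit, violates $C(2)$ and $D(1)$, and has $q\ge n$. For fixed $m_1,\dots,m_{n-1}$ and sufficiently large $m_n$, it satisfies the hypotheses of Theorem 3.9.*

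*Proof.* For $m$ substeps we have $b_j=1/m$, and $a_{ij}/b_j$ equals $1$ for $j\le i$ and $0$ otherwise. Thus $(Ac)_1=c_1^2\ne0$ and $A^*\mathbf 1=(1+1/m)\mathbf 1-c$. So $C(2)$ and $D(1)$ fail in every block.

Let $G$ have zero labels and $\ell\le n$ vertices. Then $m^\ell\omega(G)$ counts the maps from the vertices to $\{1,\dots,m\}$ that do not increase along arcs. This is Stanley's order polynomial [15]. It equals $\sum_{j=1}^\ell o_j\binom mj$, where $o_j$ counts such maps onto $\{1,\dots,j\}$.

Hence $\omega(G)$ is a polynomial in $1/m$ of degree less than $n$, with constant term $o_\ell/\ell!=\omega_\infty(G)$. The $\gamma_l$ are the Lagrange weights for extrapolation from the points $1/m_l$ to zero. Lemma 4.1 therefore gives $\Delta(G)=0$ for the parallel sum.

For stability, put $\rho_l=(1+z/m_l)^{-m_l}$, so that $0<\rho_n\le\rho_l\le1$ for $z\ge0$. For large $m_n$ we have $\epsilon=\sum_{l<n}|\gamma_l|<1$. Then
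$$
|\rho|=\Big|\rho_n+\sum_{l<n}\gamma_l(\rho_l-\rho_n)\Big|\le1-(1-\epsilon)(1-\rho_n),
$$
which gives (ii). The resolvent is bounded because $A$ is triangular with positive diagonal. ∎

## 5 Conclusions and outlook

For schemes with nonzero weights, $C(\eta)$ and $D(\zeta)$ make the additional order conditions automatic up to order $\min\{2\zeta+2,2\eta+4\}$ and no further. Beyond that order, the reduced trees with several sources give a complete and independent system of conditions. For distinct nodes, each sign change of the weights raises by exactly one the highest control order that is possible without $D(\zeta+1)$.

The schemes built for Theorem 3.5 have many stages and are not intended for computation. We do not know the least number of stages of a diagonally implicit scheme with given control order. Proposition 4.5 with $m_l=l$ shows that $n(n+1)/2$ stages suffice for order $n$. Theorem 3.9 uses the spectral decomposition of (1.1), so semilinear equations and controls acting on a subdomain need a different argument.

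## A Proof of Theorem 3.5

Without simplifying assumptions, independence is due to Butcher [6] for rooted trees and to Murua [13] for oriented trees. We follow Butcher's idea of building a tableau in the shape of a given tree. The new point is to do so without disturbing $C(\eta)$, $D(\zeta)$ or the stability function. To this end, every vertex is replaced by a block of stages with prescribed moments.

Let $\mathcal R$ be the finite set of trees in the theorem. Fix $m\ge\max\{n,\eta,\zeta\}$ and put $M=nm$.

**1. Vectors with prescribed moments.** Fix $G\in\mathcal R$, and let $\mathcal E_v$ be the set of arcs incident with the vertex $v$. Take a Gauss rule with at least $m+1$ nodes. We take it large enough to contain pairwise disjoint index sets $N_{v,S}$ of $M+1$ elements, one for each vertex $v$ and each nonempty $S\subseteq\mathcal E_v$.

We construct vectors $f_{v,e}$ for $e\in\mathcal E_v$, supported in $\bigcup_{S\ni e}N_{v,S}$, such that
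$$
\Big\langle c^j,\prod_{e\in S}f_{v,e}\Big\rangle=
\begin{cases}1&\text{if }S=\mathcal E_v\text{ and }j=k_v,\\0&\text{otherwise,}\end{cases} \tag{A.1}
$$
for all nonempty $S\subseteq\mathcal E_v$ and $0\le j\le M$.

We proceed by decreasing cardinality of $S$. The product in (A.1) is supported in the sets $N_{v,S'}$ with $S'\supseteq S$. Its values on the sets with $S'\ne S$ have already been fixed. On $N_{v,S}$, set all but one of the vectors $f_{v,e}$ with $e\in S$ equal to $1$. Then (A.1) is a nonsingular Vandermonde system for the $M+1$ values of the remaining vector.

**2. A family of schemes.** Take $A_0$ from (4.1), and for real parameters $t=(t_e)$ put
$$
A_G(t)=A_0+Z,\qquad Z=\sum_et_eZ_e,\qquad Z_e=f_{v,e}\langle f_{v',e},\cdot\rangle\quad\text{for }e=(v,v').
$$
Let $j\le M$. By (A.1), $Z_ec^j\ne0$ requires that the head $v'$ is a leaf and $j=k_{v'}$. Since $G$ is reduced, this forces $j\ge\eta$. In the same way, $Z_e^*c^j\ne0$ forces $j\ge\zeta$. So every $A_G(t)$ has the nodes $c$ and satisfies $B(n)$, $C(\eta)$ and $D(\zeta)$.

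**3. Stability.** By the disjointness of the supports and (A.1), a product $Z_{e_1}\cdots Z_{e_j}$ vanishes unless $e_1,\dots,e_j$ is a directed path whose inner vertices have degree two in $G$. Hence $Z$ is nilpotent.

If also $E^*Z_{e_1}\cdots Z_{e_j}E\ne0$, then (A.1) shows that both ends of the path are leaves. In that case the path is all of $G$, and $G$ has one source. So for a tree $G$ with several sources, Lemma 4.2 applies to $A_G(t)$ for every $t$.

**4. A triangular matrix.** For $G'\in\mathcal R$, the defect $\Delta(G')$ of $A_G(t)$ is a polynomial in $t$ of degree less than $n$. Let $\Gamma(G,G')$ be its coefficient of $\prod_et_e$.

In $\omega(G')$, an arc with stage indices $i,j$ carries the factor
$$
\kappa(c_i,c_j)+\sum_{e=(v,v')}t_e\,(f_{v,e})_i\,(f_{v',e})_j.
$$
A contribution to $\Gamma(G,G')$ assigns the arcs of $G$ to distinct arcs of $G'$ and takes $\kappa$ on the other arcs. This places every vector $f_{v,e}$ at exactly one vertex of $G'$.

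Expand $\kappa$ into monomials. The sum over the stage indices then splits into one factor for each vertex of $G'$. This factor is $\langle c^j,\prod f_{v,e}\rangle$, where the product runs over the vectors placed at the vertex. The exponent $j$ is at most the label plus $m$ times the degree of the vertex, so $j\le M$.

Vectors that belong to different vertices of $G$ have disjoint supports. Together with (A.1), this shows that the factor vanishes unless the product is empty or consists of all vectors $f_{v,e}$ of a single vertex $v$. A nonzero contribution therefore defines an injective map from the vertices of $G$ to those of $G'$ that sends arcs to arcs and preserves their direction. We draw three conclusions.

- If $G'$ has fewer vertices than $G$, then $\Gamma(G,G')=0$.
- If both trees have the same number of vertices, the map is an isomorphism and $\kappa$ does not occur. By (A.1), the contribution is $1$ if the labels match and $0$ otherwise. Hence $\Gamma(G,G)>0$, and $\Gamma(G,G')=0$ for $G'\ne G$.
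- If $G$ has several sources and $G'$ has one, then $\Gamma(G,G')=0$, because no vertex of $G'$ is the head of two arcs.

Order $\mathcal R$ by the number of vertices. Then $\Gamma$ is triangular with nonzero diagonal. So there are numbers $x_G$ with
$$
\sum_{G\in\mathcal R}x_G\,\Gamma(G,G')=d_{G'}\qquad\text{for all }G'\in\mathcal R. \tag{A.2}
$$
If $d$ vanishes on the trees with one source, we solve the triangular subsystem for the trees with several sources and set all other $x_G$ to zero. By the third conclusion, this solves (A.2).

**5. Assembling the scheme.** By polynomial interpolation, there are for each $G$ finitely many points $t^{G,l}$ and numbers $\beta_{G,l}$ with the following property. For every polynomial $F$ of degree less than $n$, the sum $\sum_l\beta_{G,l}F(t^{G,l})$ is the coefficient of $\prod_et_e$ in $F$. Taking $F=1$ shows that $\sum_l\beta_{G,l}=0$.

Form the parallel sum of

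- the Radau IIA scheme with $m+1$ stages, with the factor $1$, and
- the schemes $A_G(t^{G,l})$ with the factors $x_G\beta_{G,l}$, omitting those whose factor is zero.

The factors add up to one. By Theorem 3.3, all defects of size at most $n$ vanish for the Radau scheme. Lemma 4.1 and (A.2) show that the parallel sum satisfies $B(n)$, $C(\eta)$, $D(\zeta)$ and $\Delta(G')=d_{G'}$ for all $G'\in\mathcal R$.

Suppose finally that $d$ vanishes on the trees with one source. Then $p\ge n$ by Theorem 3.2. Only trees $G$ with several sources were used. By Step 3, all summands have the stability function and the nonzero eigenvalues of the Radau IIA scheme. Lemma 4.1 now shows that the parallel sum is $L$-stable. ∎
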